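**RESEARCH ARTICLE**

Claude

*Autonomous unpublished manuscript*

# A Short Proof of the Stationary Point Theorem for the Symmetric Quadratic Eigenvalue Complementarity Problem

Fernandes, Júdice, Fukushima and Iusem proved that a symmetric, co-regular and strictly co-hyperbolic Quadratic Eigenvalue Complementarity Problem (QEiCP) is solved by every stationary point of certain nonlinear programs on the simplex. In this paper their theorem and its converse are derived in a few lines from the factorization of a scalar quadratic polynomial. The four programs in the theorem are treated at once, and no gradient of their objective functions is computed.

The same factorization shows that stationary points, understood through one-sided derivatives, remain solutions when the co-hyperbolic inequality is not strict. The converse can fail in that case. A short proof is also given for the quadratic fractional formulation of the symmetric QEiCP, which applies when the leading matrix is $-I$ and the constant matrix is strictly copositive.

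**Keywords:** Eigenvalue Problems, Complementarity Problems, Nonlinear Programming, Rayleigh Functionals.

**AMS Subject Classification:** 90C33, 90C30, 15A18

## 1. Introduction

Let $A,B,C\in\mathbb R^{n\times n}$, let $Q(t)=t^2A+tB+C$, and let

$$\Omega=\{x\in\mathbb R^n: e^Tx=1,\ x\ge 0\},$$

where $e=(1,\dots,1)^T$. The *Quadratic Eigenvalue Complementarity Problem*, introduced by Seeger [10], asks for a pair $(t,x)\in\mathbb R\times\Omega$ such that

$$\textbf{QEiCP:}\qquad w=Q(t)x,\qquad w\ge 0,\qquad x^Tw=0.$$

The problem is *symmetric* if $A$, $B$ and $C$ are symmetric. It is *co-regular* if

$$x^TAx\neq 0\quad\text{for all }x\in\Omega, \tag{1}$$

and *co-hyperbolic* if

$$(x^TBx)^2\ge 4(x^TAx)(x^TCx)\quad\text{for all }x\in\Omega. \tag{2}$$

These two conditions guarantee a solution, even without symmetry [10]. We write $M\in SC$ when $M$ is strictly copositive, that is, when $x^TMx>0$ on $\Omega$. As $\Omega$ is connected, (1) means that $A\in SC$ or $-A\in SC$.

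Under (1) and (2), the polynomial $t\mapsto x^TQ(t)x$ has real roots $\lambda(x)\ge\bar\lambda(x)$ for each $x\in\Omega$. They are the continuous functions

$$\lambda(x)=-r(x)+\delta(x),\qquad \bar\lambda(x)=-r(x)-\delta(x), \tag{3}$$

where

$$r(x)=\frac{x^TBx}{2x^TAx},\qquad \delta(x)=\sqrt{r(x)^2-\frac{x^TCx}{x^TAx}}.$$

Queiroz, Júdice and Humes [8] reduced the symmetric linear eigenvalue complementarity problem to a stationary point problem for the Rayleigh quotient. The main theorem of Fernandes, Júdice, Fukushima and Iusem [4, Theorem 2.1] does this for the symmetric QEiCP, with $\lambda$ and $\bar\lambda$ as objective functions, assuming (1) and strict inequality in (2). Their proof differentiates the two quotients and the square root in (3), recombines the terms by means of an identity for $\lambda(x)^2$, and shows that a Lagrange multiplier vanishes. It is written out for one of four programs. Later work [1, 7] uses reductions to linear eigenvalue complementarity problems, and we know of no other published proof of this theorem.

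In the unconstrained theory, $\lambda$ and $\bar\lambda$ are the Rayleigh functionals of Duffin [3]. Their stationarity at eigenvectors is classical and can be obtained by implicit differentiation; see [6, 9] for this theory. It is also standard to compare a fixed number $t$ with a root through the sign of $x^TQ(t)x$, as in [5, Section 2]. In fractional programming, the related device of freezing the objective value and clearing the denominator is familiar from Dinkelbach [2].

In this paper we apply this freezing idea to the theorem of [4]. Once $t$ is fixed, the only function that has to be expanded is a quadratic form. Its factorization shows that each component of $w$ is a multiple, of known sign, of the rate of change of the objective towards a vertex of $\Omega$. The proofs use no result from the works cited.

Section 2 contains the proof of the theorem and of its converse. Section 3 removes the strictness assumption from the direct implication. Section 4 deals with the fractional formulation of [4], and Section 5 gives the conclusions.

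## 2. Stationary Points of the Nonlinear Programming Formulations

Let $e^1,\dots,e^n$ be the vertices of $\Omega$. For a function $h$ on $\Omega$ and $x\in\Omega$, write

$$D_ih(x)=\lim_{\tau\downarrow 0}\frac{h(x+\tau(e^i-x))-h(x)}{\tau}. \tag{4}$$

The point $x$ is *stationary* for minimizing $h$ on $\Omega$ if $D_ih(x)\ge0$ for all $i$, and for maximizing $h$ if $D_ih(x)\le 0$ for all $i$.

For differentiable $h$ this is the KKT notion used in [4]. Indeed, the conditions $\nabla h(x)=\alpha e+v$, $v\ge0$, $x^Tv=0$ give $D_ih(x)=v_i\ge 0$. For the converse, take $\alpha=x^T\nabla h(x)$ and $v_i=D_ih(x)$.

**THEOREM 2.1** *Let $A$, $B$ and $C$ be symmetric, let (1) hold, and let (2) hold with strict inequality. Consider any one of the following programs on $\Omega$:*

*(i) if $A\in SC$: Maximize $\lambda(x)$, or Minimize $\bar\lambda(x)$;*

*(ii) if $-A\in SC$: Maximize $\bar\lambda(x)$, or Minimize $\lambda(x)$.*

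*Let $\rho$ be its objective function. Then $x\in\Omega$ is a stationary point of the program if and only if $(\rho(x),x)$ is a solution of QEiCP.*

*Proof* Let $\sigma$ be the other root function. Fix $x\in\Omega$, and put $t=\rho(x)$ and $w=Q(t)x$. Writing a quadratic polynomial in terms of its roots, we have

$$y^TQ(t)y=(y^TAy)\,(\sigma(y)-t)\,(\rho(y)-t)\qquad\text{for all }y\in\Omega. \tag{5}$$

The choice $y=x$ gives $x^Tw=0$. Now take $y=x+\tau(e^i-x)$. Since $Q(t)$ is symmetric and $x^Tw=0$, the left side of (5) is $2\tau w_i+O(\tau^2)$. The product of the first two factors on the right tends to

$$\kappa=(x^TAx)(\sigma(x)-\rho(x))\ne0$$

as $\tau\downarrow0$. Dividing (5) by $\tau$ therefore shows that $D_i\rho(x)$ exists and

$$2w_i=\kappa\,D_i\rho(x),\qquad i=1,\dots,n. \tag{6}$$

As $\lambda(x)>\bar\lambda(x)$, the number $\kappa$ is negative for the two maximization programs and positive for the two minimization programs. Hence $x$ is stationary exactly when $w\ge0$. ∎

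The "only if" part is Theorem 2.1 of [4]. Every solution $(t,x)$ satisfies $x^TQ(t)x=0$, so that $t$ is $\lambda(x)$ or $\bar\lambda(x)$. Under the hypotheses of the theorem, the two applicable programs thus account for all solutions of the QEiCP.

Note that (6) is a directional form of the classical formula

$$\big(2\rho(x)\,x^TAx+x^TBx\big)\nabla\rho(x)=-2w,$$

which follows by implicit differentiation and could also be used to shorten the computation in [4]. On that route one establishes that $\rho$ is differentiable, applies the chain rule, and then evaluates the coefficient to find its sign. The factorization (5) replaces these three steps, since it yields the existence of the derivative, its value and the sign together. It also remains useful at a double root, where the coefficient vanishes and $\rho$ need not be differentiable. This is the subject of Section 3.

The labelling of the roots matters in part (ii). Our convention (3) is that of formulas (16)–(17) of [4], on which the proof given there is based. Formulas (8)–(9) of [4] interchange the two roots when $-A\in SC$, and part (ii) is false with that labelling. For instance, let

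$$A=-I,\qquad B=0,\qquad C=\begin{bmatrix}2&-1\\-1&2\end{bmatrix}.$$

The smaller root $-\sqrt{x^TCx/x^Tx}$ attains its minimum $-\sqrt2$ on $\Omega$ at $e^1$, but $Q(-\sqrt2)e^1=(0,-1)^T$.

## 3. Case of Double Roots

If equality is allowed in (2), the functions (3) may be nonsmooth. We then define stationarity with the lower limit in (4) for minimization and the upper limit for maximization, admitting infinite values. This agrees with the previous definition whenever the limits exist, and every local optimum is stationary.

**THEOREM 3.1** *Let $A$, $B$ and $C$ be symmetric and satisfy (1) and (2). If $x$ is a stationary point of one of the programs in (i) or (ii) of Theorem 2.1, with objective function $\rho$, then $(\rho(x),x)$ is a solution of QEiCP.*

*Proof* The proof of Theorem 2.1 uses strictness only at the point $x$. So we may assume that $\delta(x)=0$, and then $t=\rho(x)=-r(x)$. As before, $w=Q(t)x$ satisfies $x^Tw=0$. For $y=x+\tau(e^i-x)$, identity (5) reads

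$$2\tau w_i+O(\tau^2)=(y^TAy)\left[(r(y)-r(x))^2-\delta(y)^2\right].$$

Since $r(y)-r(x)=O(\tau)$, it follows that

$$\lim_{\tau\downarrow0}\frac{\delta(y)^2}{\tau}=-\frac{2w_i}{x^TAx}.$$

Suppose that $w_i<0$. Then this limit is nonzero, and hence positive. Consequently $A\in SC$ and $\delta(y)/\tau\to+\infty$. By (3), $D_i\lambda(x)=+\infty$ and $D_i\bar\lambda(x)=-\infty$, so $x$ is stationary for neither program in (i). This contradiction gives $w\ge0$. ∎

As $\rho$ is continuous and $\Omega$ is compact, each applicable program has an optimum and so provides a solution of the QEiCP.

The converse statement of Theorem 2.1 does not extend to double roots. To see this, let

$$A=I,\qquad B=\begin{bmatrix}0&-1\\-1&0\end{bmatrix},\qquad C=0.$$

Then (1) and (2) hold and $\lambda(x)=2x_1x_2/(x_1^2+x_2^2)$. The pair $(\lambda(e^1),e^1)=(0,e^1)$ is a solution. However, $D_2\lambda(e^1)=2$, so $e^1$ is not stationary for maximizing $\lambda$.

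## 4. Case of $A=-I$ and $C\in SC$

For this case a second formulation is given in [4], namely the Quadratic Fractional Program

$$\textbf{QFP:}\quad\text{Maximize } f(x,y)=\frac{2x^Ty-x^TBx}{x^TCx+y^Ty}\quad\text{subject to }(x,y)\in\Omega\times\mathbb R^n_+.$$

A feasible point is stationary if the derivative of $f$ is nonpositive in every feasible direction. The next result is Theorem 3.2 of [4]. It too follows by freezing the objective value.

**THEOREM 4.1** *Let $A=-I$, let $B$ and $C$ be symmetric, and let $C\in SC$. If $(x,y)$ is a stationary point of QFP, then $\mu=f(x,y)$ is positive and $(1/\mu,x)$ is a solution of QEiCP.*

*Proof* The counterpart of (5) is

$$\mu(u^TCu+v^Tv)+u^TBu-2u^Tv=(u^TCu+v^Tv)\,(\mu-f(u,v)). \tag{7}$$

Put $p=\mu Cx+Bx-y$ and $g=\mu y-x$. At $(u,v)=(x,y)$, the left side of (7) has value $x^Tp+y^Tg$ and gradient $2(p,g)$. The right side vanishes there, and its gradient is a negative multiple of $\nabla f(x,y)$. Hence $x^Tp+y^Tg=0$, and stationarity becomes

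$$u^Tp+v^Tg\ge0\qquad\text{for all }(u,v)\in\Omega\times\mathbb R^n_+.$$

Taking $v=0$ gives $p\ge0$, and letting one component of $v$ tend to infinity gives $g\ge0$. Therefore $x^Tp=y^Tg=0$, and

$$g^Tg=\mu y^Tg-x^Tg\le0.$$

So $x=\mu y$. This forces $\mu>0$, because $x\in\Omega$ and $y\ge0$. Finally $Q(1/\mu)x=p/\mu$, which is nonnegative and orthogonal to $x$. ∎

## 5. Conclusions

For a symmetric, co-regular and strictly co-hyperbolic QEiCP, the stationary point theorem of [4] and its converse follow from evaluating the factorization (5) along the segments that join a point to the vertices of the simplex. The same identity gives the direct implication under the non-strict co-hyperbolic condition, and its analogue (7) gives the fractional formulation for $A=-I$ and $C\in SC$. The convergence of projected-gradient methods in the presence of double roots, where the objective functions may be nonsmooth, has not been addressed here.
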